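\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,textwidth=145mm,textheight=225mm,centering]{geometry}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\artanh}{\operatorname{artanh}}

\title[Student's test under long-tailed parents]
      {An iterated-logarithm boundary for Student's test under long-tailed parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

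\begin{document}

\begin{abstract}
A symmetric law is called stretched if the ratio of its quantiles to the normal
quantiles is nondecreasing away from the center. Benjamini proved that
Student's test is conservative for every stretched parent when the critical
value satisfies $t\ge n-1$. We show that conservativeness sets in at
$t^2\sim(2/\pi^2)\log\log n$, that is, at nominal level
$(\log n)^{-1/\pi^2+o(1)}$. Above this boundary, and up to $t=n^{1/5}$, the
normal law is the unique least favorable stretched parent; the inequality has
no remainder term. Below the boundary the test is liberal for some stretched
parent with a smooth density. Moreover, one stretched parent makes the test
liberal at every fixed level for infinitely many $n$. The boundary comes from a
lattice effect among roughly $(\log n)^2$ dominant observations. Unimodality
removes this effect, and the lower bound on $t$ then becomes an absolute
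constant.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_n$ be a sample from a law $F$ symmetric about zero, with
sample mean $\bar X_n$ and sample variance $S_n^2$, and let
$T_n=\sqrt n\,\bar X_n/S_n$. Student's test with critical value $t$ is
conservative for $F$ if
\begin{equation}
\Pp_F\{|T_n|>t\}\le\Pp_\Phi\{|T_n|>t\},
\label{eq:cons}
\end{equation}
where $\Phi$ is the standard normal law, and liberal otherwise. Let $G$ be
standard normal, and let $\cL$ be the class of laws of
\begin{equation}
X=G\rho(|G|),
\qquad \rho:(0,\infty)\to(0,\infty)\ \text{nondecreasing}.
\label{eq:class}
\end{equation}
These are the laws that lie above the normal in the quantile-ratio, or
stretching, order. We call them stretched. The definition imposes no moment,
smoothness or unimodality condition.

It is an old belief that long tails make Student's test conservative.
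\citet{efron1969} supported it by conditioning on the magnitudes and comparing
moments. \citet{benjamini1983} asked whether it is really true. He proved
\eqref{eq:cons} throughout $\cL$ for $t\ge n-1$, and gave examples of a liberal
test at lower critical values. The levels covered by his theorem decay faster
than exponentially in $n$. For scale mixtures of normal laws,
\citet{bakirov2006} proved \eqref{eq:cons} whenever $nt^2/(n-1+t^2)\ge3$, which
includes all levels up to $0.083$; see also \citet{szekely2006}. The expansion
of \citet{hall1987} points to the same constant for each fixed regular parent.

The starting point of this paper is the work of \citet{lenzi2026} on symmetric
unimodal parents, a class studied earlier by \citet{basu1995}. Lenzi showed
that the quantile-ratio order compares every even moment of the self-normalized
sum in every dimension. He also showed, with the uniform law as reference, that
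the tail comparison can nevertheless be reversed just beyond $t^2=3$. This
raises the question of how far out one must go before the order of the moments
becomes an order of the tails.

With the normal law as reference, the answer is neither a constant nor a power
of $n$. Fix $\epsilon>0$ and $t_*>0$. For all sufficiently large $n$, we prove
that \eqref{eq:cons} holds for every $F\in\cL$, strictly unless $F$ is normal,
when
\begin{equation}
\left(\frac2{\pi^2}+\epsilon\right)\log\log n\le t^2\le n^{2/5},
\label{eq:above}
\end{equation}
and that \eqref{eq:cons} fails for some $F\in\cL$ at each $t$ with
\begin{equation}
t_*^2\le t^2\le\left(\frac2{\pi^2}-\epsilon\right)\log\log n.
\label{eq:below}
\end{equation}
In terms of the nominal level, the transition occurs at
\begin{equation}
\alpha=(\log n)^{-1/\pi^2+o(1)}.
\label{eq:level}
\end{equation}
In particular, Benjamini's question has a negative answer in $\cL$ at every
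fixed level, however small. A single parent serves as a counterexample for all
levels. On the other hand, for unimodal members of $\cL$ the lower bound in
\eqref{eq:above} can be replaced by an absolute constant.

The constant $2/\pi^2$ has a simple source. Suppose that about $\lambda$
observations of nearly equal magnitude dominate the sample. Long tails then
lower the rejection probability by a relative amount of order $t^4/\lambda$.
But the numerator of $T_n$ is close to a lattice, and the fluctuation of the
denominator does not fully smooth the resulting sawtooth. An oscillation of
relative size $t\lambda^{-1/2}e^{-\pi^2t^2/2}$ remains. The stretching order
lets the dominant magnitudes agree to relative accuracy $1/\log n$, and no
better, so the lattice survives until $\lambda$ is about $(\log n)^2$. At this
value the two effects balance when $e^{\pi^2t^2/2}$ is about $\log n$. The
oscillation itself was discovered by \citet{gotze2006} for the uniform law on
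$\{-1,0,1\}$. We show that it can be reproduced inside $\cL$ and, which takes
most of the work, that no other stretched parent does better.

Approximations such as those of \citet{jing2003} and \citet{pinelis2012} do not
determine the sign in \eqref{eq:cons}, since the two sides can be arbitrarily
close. We use three steps of increasing precision. A parent violating
\eqref{eq:cons} must first have a large effective dimension. A majorization
argument then places it within any prescribed power of $1/n$ of the normal law.
In that neighborhood the first variation dominates all higher ones. The
linearization and change of measure in the first step are standard in
self-normalized limit theory \citep{shao1999,jing2003}. The coupling in the
second is the one behind the theorems of Benjamini and Lenzi.

Two limitations should be noted. We do not treat $n^{1/5}<t<n-1$, where the
levels are of order $\exp(-n^{2/5}/2)$ or smaller. We also make no attempt to
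compute how large $n$ must be, and the excess over the nominal level in our
examples is numerically very small.

\section{Cone probabilities and stretched parents}\label{sec:cone}

Write $\phi$ for the normal density and $\bar\Phi=1-\Phi$. The letters $c,C$
denote positive constants that may change from line to line. Put
\begin{equation}
Z_n=\frac{\sum_iX_i}{(\sum_iX_i^2)^{1/2}},
\qquad p_F(x)=\Pp_F\{Z_n>x\},
\qquad x^2=\frac{nt^2}{n-1+t^2}.
\label{eq:Z}
\end{equation}
Then $\Pp_F\{|T_n|>t\}=2p_F(x)$. We have $x/t\to1$ uniformly for
$t\le n^{1/5}$, and $x\le t$ when $t\ge1$. It is therefore enough to prove the
assertions about \eqref{eq:above} and \eqref{eq:below} with $x$ in place of $t$.

For a normal sample of size $m$, the variable $Z_m$ is independent of its
denominator and has density
\begin{equation}
\phi_m(u)=c_m(1-u^2/m)_+^{(m-3)/2},
\qquad c_m=(2\pi)^{-1/2}+O(m^{-1}).
\label{eq:phim}
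\end{equation}
Thus $\log(\phi_m/\phi)(u)=O\{(1+u^4)/m\}$ for $u^2\le m/2$, and
$\phi_m(u)\le c_me^{-(m-3)u^2/(2m)}$ for all $u$. Integration gives
\begin{equation}
p_\Phi(x)=\bar\Phi(x)\left\{1+O\left(\frac{1+x^4}n\right)\right\},
\qquad 0<x\le n^{1/5}.
\label{eq:normal}
\end{equation}

The concentration of a parent will be measured by a number $K$ such that the
density $f$ of $|X|$ satisfies the scale-invariant condition
\begin{equation}
uf(u)\le K\max\{\Pp(|X|>u/2),\,1/n\}
\quad\text{for almost every }u>0.
\label{eq:K}
\end{equation}
Every symmetric unimodal density satisfies \eqref{eq:K} with $K=2$.

\begin{lemma}[density of a stretched parent]\label{lem:density}
Let $F\in\cL$, and put $a(s)=s\rho(s)$ and $s(u)=\sup\{s:a(s)\le u\}$. Then
$s(u)/u$ is nonincreasing, and $|X|$ has a density satisfying
\begin{equation}
uf(u)\le2s(u)\phi(s(u)).
\label{eq:fbound}
\end{equation}
For $n\ge4$, condition \eqref{eq:K} holds with $K=4\log n$.
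\end{lemma}

\begin{proof}
For $b>1$ we have $a(s/b)\le a(s)/b$, so $s(bu)\le bs(u)$. Hence $s(\cdot)$ is
locally Lipschitz and $s'(u)\le s(u)/u$. Differentiating
$\Pp(|X|>u)=2\bar\Phi(s(u))$ gives \eqref{eq:fbound}. Define $\bar s$ by
$2\bar\Phi(\bar s)=1/n$, so that $1\le\bar s^2\le2\log n$. Since
$\phi(s)\le(1+s)\bar\Phi(s)$, we have $s\phi(s)\le4(\log n)\bar\Phi(s)$ for
$s\le\bar s$. For $s>\bar s$, use $s\phi(s)\le\bar s\phi(\bar s)$.
\end{proof}

After an exponential change of measure, each tail probability below becomes an
integral of $h(u)=e^{-u}\one_{\{u>0\}}$. The Fourier variable is $\omega$, and
throughout $z=1+i\omega$. The normal tail is
\begin{equation}
e^{x^2/2}\bar\Phi(x)=\E h(xG)
=\frac1{2\pi}\int_\R e^{-x^2\omega^2/2}\frac{d\omega}z,
\label{eq:gauss}
\end{equation}
and this equals $\{1+O(x^{-2})\}/(x\sqrt{2\pi})$ for $x\ge1$. The following
lemma is proved in Appendix~\ref{app:smoothing}.

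\begin{lemma}[smoothing]\label{lem:smooth}
Let $\mu$ be a finite positive measure on $\R$, let
$J(\omega)=\int e^{i\omega u}\mu(du)$, and let $\Lambda\ge1$. For every interval
$I$,
\begin{align}
\mu(I)&\le C\left(|I|+\frac1\Lambda\right)\int_{-\Lambda}^\Lambda|J|,
\label{eq:esseen}\\
\left|\int h\,d\mu-\frac1{2\pi}\int_{-\Lambda}^\Lambda J(\omega)
\frac{d\omega}z\right|&\le\frac C\Lambda\int_{-\Lambda}^\Lambda|J|.
\label{eq:smooth}
\end{align}
\end{lemma}

\section{Tail comparison above the boundary}\label{sec:above}

\begin{theorem}[tail comparison]\label{thm:above}
For every $\epsilon>0$ there is an $x_0$ with the following property. Let
$F\in\cL$ be nonnormal and satisfy \eqref{eq:K} with some $K\ge2$. If
\begin{equation}
x_0\le x\le n^{1/5},
\qquad x^2\ge\left(\frac2{\pi^2}+\epsilon\right)\log K,
\label{eq:range}
\end{equation}
then $p_F(x)<p_\Phi(x)$.
\end{theorem}

The choices $K=4\log n$ and $K=2$ give the next two statements.

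\begin{corollary}[all stretched parents]
Fix $\epsilon>0$. For all sufficiently large $n$, every nonnormal $F\in\cL$ and
every $t$ satisfying \eqref{eq:above}, the inequality \eqref{eq:cons} holds
strictly.
\end{corollary}

\begin{corollary}[unimodal stretched parents]
There is an absolute constant $t_0$ such that \eqref{eq:cons} holds for every
unimodal $F\in\cL$ whenever $t_0\le t\le n^{1/5}$.
\end{corollary}

The second corollary covers every $F\in\cL$ for which $a$ is convex, that is,
which lies above the normal in the order of \citet{vanzwet1964}.

In the rest of this section $x_0\le x\le n^{1/5}$, and $x_0$ is increased
whenever necessary. In particular $n$ is large. Constants are absolute unless
stated otherwise.

\subsection{Conditional tails and effective dimension}

Let $\varepsilon_i$ be independent Rademacher signs. For $y_i\ge0$ with
$\sum_iy_i^2=x^2$, put
\[
P(y)=\Pp\Bigl\{\sum_i\varepsilon_iy_i>x^2\Bigr\},
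\qquad D(y)=\sum_id(y_i),
\qquad d(u)=\frac{u^2}2-\log\cosh u.
\]
The function $d$ is increasing on $[0,\infty)$ and comparable to
$\min(u^2,u^4)$. Let $\mu_y$ be the law of $\sum_i\varepsilon_iy_i-x^2$
weighted by $\exp(\sum_i\varepsilon_iy_i-x^2/2)$. Its mass is $e^{-D(y)}$, and
if $J_y$ is its Fourier transform, then
\begin{equation}
P(y)=e^{-x^2/2}\int h\,d\mu_y,
\qquad J_y(\omega)=e^{-x^2/2-i\omega x^2}\prod_j\cosh(zy_j).
\label{eq:tilt}
\end{equation}

\begin{lemma}[conditional tail]\label{lem:cond}
$P(y)\le(1+C/x)\,\bar\Phi(x)\,e^{-D(y)/2}$.
\end{lemma}

\begin{proof}
If $D=D(y)>x$, use $P(y)\le e^{-x^2/2-D}$. Suppose $D\le x$. Under the
normalized weighted measure the signs are independent with means $\tanh y_i$.
The sum has variance $x^2-\sum_iy_i^2\tanh^2y_i\ge x^2-CD$. Its third absolute
central moments add up to at most $2\sum_iy_i^3/\cosh^2y_i\le Cx\sqrt D$, by the
Cauchy--Schwarz inequality. Since $h$ has integral one and total variation two,
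the Berry--Esseen theorem gives
\[
\int h\,d\mu_y\le\frac{e^{-D}}{x\sqrt{2\pi}}
\left\{1+\frac{C(1+\sqrt D)}x\right\}.
\]
The assertion follows from \eqref{eq:gauss}.
\end{proof}

Rescale the observations to $Y_i=\theta X_i$, put $U_i=\min(|Y_i|,1)$, and
choose $\theta>0$ so that $n\E U^2=x^2$. Here and below an unindexed letter
denotes a generic copy. Define
\begin{equation}
\Delta=n\E U^4,\qquad \lambda=\frac{x^4}\Delta,\qquad
H=\sum_iU_i^2,\qquad V^2=\sum_iY_i^2,\qquad y_i=\frac{x|Y_i|}V.
\label{eq:Delta}
\end{equation}
Then $x^4/n\le\Delta\le x^2$ and $p_F(x)=\E P(y)$. We call $\lambda$ the
effective dimension. By Chebyshev's inequality, $\Pp(H>2x^2)\le\Delta/x^4$. On
$\{H\le2x^2\}$,
\begin{equation}
D(y)\ge\sum_id(|Y_i|/2)\ \text{ if }V\le2x,
\qquad D(y)\ge cx^2\ \text{ if }V>2x.
\label{eq:dich}
\end{equation}
The first bound is clear. In the second case at most $2x^2$ indices have
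$|Y_i|>1$, and they carry at least half of $\sum_iy_i^2$. Those among them with
$y_i^2>1/8$ therefore carry at least $x^2/4$.

\begin{lemma}[distance from a lattice]\label{lem:lattice}
If $\Delta\le1$ and \eqref{eq:K} holds with $K\ge2$, then for all $\omega>0$,
\begin{equation}
\Psi(\omega):=n\E\{\sin^2(\omega Y);\,|Y|\le1\}
\ge c\min(\omega^2x^2,\lambda/K^2).
\label{eq:Psi}
\end{equation}
\end{lemma}

\begin{proof}
Put $N(u)=n\Pp(U>u)\le\Delta/u^4$ and $u_j=2^j/\omega$ for $j\ge-1$. If
$n\E(U^2;U\le u_{-1})\ge x^2/2$, then
$\Psi(\omega)\ge c\omega^2(x^2/2-\Delta)$, as required. Otherwise, with
$m=\max_ju_jN(u_j)$,
\[
\frac{x^2}2\le4\sum_ju_j^2N(u_j)
\le4\sum_j\min(mu_j,\Delta u_j^{-2})\le Cm^{2/3}\Delta^{1/3}.
\]
Let $u=u_j$ attain the maximum. Then
$N(u)^3=m^4/\{u^4N(u)\}\ge m^4/\Delta\ge c\lambda^3$. Since $\lambda\ge x^4$,
it follows that $N(u)\ge1$ and $u<1/2$. Maximality gives $N(2u)\le N(u)/2$, so
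$n\Pp(u<|Y|\le2u)\ge N(u)/2$.

If $j=-1$, then $\sin^2(\omega v)\ge c$ for $v\in(u,2u]$, and
$\Psi(\omega)\ge c\lambda$. If $j\ge0$, maximality also gives
$N(u/2)\le2N(u)$. By \eqref{eq:K}, the density of $|Y|$ on $(u,2u]$ is at most
$2KN(u)/(nu)$. Since $\omega u\ge1$, the part of this interval where
$|\sin\omega v|\le\delta$ has length at most $C\delta u$. For $\delta=c/K$ its
probability is at most $N(u)/(4n)$. Hence $\Psi(\omega)\ge\delta^2N(u)/4$.
\end{proof}

\subsection{The deficit below the normal tail}

The constant $2/\pi^2$ enters Theorem~\ref{thm:above} only through the next
lemma.

\begin{lemma}[deficit]\label{lem:deficit}
If \eqref{eq:K} and \eqref{eq:range} hold with $2\le K\le4\log n$, then
\begin{equation}
p_F(x)\le\bar\Phi(x)\{1-c\min(\Delta,1)\}.
\label{eq:deficit}
\end{equation}
\end{lemma}

\begin{proof}
The sum $\sum_iU_i^4$ has mean $\Delta$ and variance at most $\Delta$. If
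$\Delta>1$, the Paley--Zygmund inequality shows that it exceeds $1/2$ with
probability at least $1/8$. By \eqref{eq:dich}, $D(y)\ge c$ with probability at
least $1/8-x^{-2}$, and Lemma~\ref{lem:cond} gives \eqref{eq:deficit}. From now
on $\Delta\le1$.

\emph{Localizing the denominator.} We claim that
\begin{equation}
\E\{P(y);\,|V-x|>1\}\le C\bar\Phi(x)\Delta/x.
\label{eq:local}
\end{equation}
Put $L=x^{1/4}$. The event $H>2x^2$ has probability at most $\Delta/x^4$. The
event $\{H\le2x^2,\ \max_i|Y_i|>L\}$ has probability at most $\Delta$, and on it
$D(y)\ge c\sqrt x$ by \eqref{eq:dich}. In the remaining case $V^2$ equals
$\sum_i\min(Y_i^2,L^2)$, a sum whose mean square distance from $x^2$ is at most
$2L^4\Delta$. As $|V-x|>1$ implies $|V^2-x^2|>x$, this case has probability at
most $2\Delta/x$. Lemma~\ref{lem:cond} now gives \eqref{eq:local}.

\emph{Changing the measure.} Put $\xi_i=Y_i-Y_i^2/2$ and
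$R=\sum_i\xi_i-x^2/2$. Then $Z_n>x$ if and only if $R>-(V-x)^2/2$. By symmetry,
$m=\E e^\xi=\E e^{-d(Y)}$, so $1-m$ is comparable to $\Delta/n$. Let $\tP$ have
density $\prod_i(e^{\xi_i}/m)$. By \eqref{eq:local},
\begin{equation}
p_F(x)\le e^{-x^2/2-c\Delta}
\Bigl[\tE h(R)+e^{1/2}\,\tP\{-(V-x)^2/2<R\le0\}\Bigr]
+C\bar\Phi(x)\frac\Delta x.
\label{eq:split}
\end{equation}
Averaging over the sign of $Y$, expanding on $|Y|\le1$, and using boundedness
of the weighted integrands on $|Y|>1$, we obtain
\begin{equation}
\begin{gathered}
2n\tE\xi,\quad n\tE\xi^2,\quad n\tE Y^2\quad\text{all equal }x^2+O(\Delta),\\
n\tE\xi^3,\quad n\tE\xi^4,\quad n\tE Y^4\quad\text{are all }O(\Delta).
\end{gathered}
\label{eq:moments}
\end{equation}
Let $\chi(\omega)=\tE e^{i\omega\xi}$, so that
$|\chi-1|\le Cx^2(|\omega|+\omega^2)/n$. For a small constant $c_0$, put
\[
\omega_0=\frac{c_0x}{\sqrt\Delta}=\frac{c_0\sqrt\lambda}x,
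\qquad \Lambda=\frac x\Delta=\frac\lambda{x^3}.
\]
Since $x^4/n\le\Delta$, Taylor expansion gives, for $|\omega|\le\omega_0$,
\begin{equation}
n\log\chi(\omega)=\frac{i\omega x^2}2-\frac{\omega^2x^2}2
+O\{\Delta(|\omega|+\omega^4)\},
\label{eq:low}
\end{equation}
and the remainder has modulus at most $C+\omega^2x^2/4$.

\emph{High frequencies.} Fix $\eta\in(0,1/10)$ with
$(1-9\eta)(1+\epsilon\pi^2/2)>1$. We claim that
\begin{equation}
\int_{\omega_0}^\Lambda|\chi(\omega)|^j\frac{d\omega}\omega
\le\frac{C_\epsilon}\lambda,
\qquad (1-2\eta)n\le j\le n.
\label{eq:high}
\end{equation}
For a suitable real $\beta$ we have
$1-|\chi|=2\tE\sin^2\{(\omega\xi-\beta)/2\}$. Reversing the sign of $Y$ changes
this angle by $\omega Y$, and $\sin^2(u-v)\le2\sin^2u+2\sin^2v$. Hence
$n(1-|\chi|)\ge c\Psi(\omega)\ge c\lambda/K^2$ for $\omega\ge\omega_0$. If
$K^2\le\lambda^{1-\eta}$, the integral in \eqref{eq:high} is at most
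$e^{-c\lambda^\eta}\log\lambda$, which suffices.

Suppose instead that $K^2>\lambda^{1-\eta}$, and let
$\omega_0\le\omega\le\Lambda$. Now $\lambda\le(4\log n)^4$, so
$n|\chi-1|^2\le C\lambda^4/n\le C$ and
$|\chi|^n\le C\exp\{-n(1-\operatorname{Re}\chi)\}$. Because $\omega\ge c_0x$ is
large, $e^\xi/m\ge1-\eta$ on $\{\omega Y^2\le\eta\}$. Thus
\[
1-\operatorname{Re}\chi(\omega)\ge(1-\eta)\,
\E\{1-\cos(\omega Y)\cos(\omega Y^2/2);\ \omega Y^2\le\eta\}.
\]
For $\omega u^2\le\eta$ we have
\begin{equation}
1-\cos(\omega u)\cos(\omega u^2/2)\ge(1-\eta)^3\frac{\pi^2u^2}2.
\label{eq:key}
\end{equation}
Indeed, if $\omega|u|\ge2\pi(1-\eta)$, the left side is at least
$1-\cos(\omega u^2/2)\ge(1-\eta)(\omega u)^2u^2/8$. Otherwise it is at least
$\min(1,1-\cos\omega u)\ge c_\eta\omega^2u^2$, and $\omega$ is large. Moreover,
\[
n\E(Y^2;\ \omega Y^2\le\eta)\ge x^2-\omega\Delta/\eta\ge x^2-x/\eta
\ge(1-\eta)x^2.
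\]
Consequently
\begin{equation}
|\chi(\omega)|^n\le Ce^{-(1-5\eta)\pi^2x^2/2}.
\label{eq:peak}
\end{equation}

This bounds the height of the peaks of $|\chi|^n$. To bound their width, let
$l=\lfloor\eta n/2\rfloor$. The function $|\chi|^{2l}$ is a nonnegative
characteristic function, and $(1-|\omega|/\omega_0)_+$ has a nonnegative
Fourier transform. The integral of $|\chi|^{2l}$ against a translate of this
triangle is therefore largest when the triangle is centered. By \eqref{eq:low},
the integral of $|\chi|^{2l}$ over any interval of length $\omega_0$ is at most
$C_\epsilon/x$. Summing over consecutive intervals, and applying
\eqref{eq:peak} to the other $j-2l\ge(1-3\eta)n$ factors, we bound the integral
in \eqref{eq:high} by
\[
\frac{C_\epsilon\log\lambda}{x\omega_0}\,e^{-(1-8\eta)\pi^2x^2/2}
\le\frac{C_\epsilon\log\lambda}{\sqrt\lambda}\,
K^{-(1-8\eta)(1+\epsilon\pi^2/2)}\le\frac{C_\epsilon}\lambda.
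\]
The last step uses $K>\lambda^{(1-\eta)/2}$ and the choice of $\eta$. This
proves \eqref{eq:high}.

\emph{Conclusion.} By \eqref{eq:low} and \eqref{eq:high},
$\int_{-\Lambda}^\Lambda|\chi|^j\le C_\epsilon/x$ for the same values of $j$.
On $|\omega|\le\omega_0$, the characteristic function of $R$ under $\tP$
differs from $e^{-\omega^2x^2/2}$ by at most
$C\Delta(|\omega|+\omega^4)e^{-\omega^2x^2/4}$. Hence \eqref{eq:smooth},
\eqref{eq:gauss} and \eqref{eq:high} give
\[
\tE h(R)\le e^{x^2/2}\bar\Phi(x)+C_\epsilon\Delta/x^2.
\]
For the other term in \eqref{eq:split}, divide the indices into
$q=\lceil1/\eta\rceil$ blocks of size at most $2\eta n$. Let $W_b$ be the sum of
$Y_i^2-x^2/n$ over block $b$. Then $\tE W_b^2\le C\Delta$ by
\eqref{eq:moments}, and $(V-x)^2\le q^2\max_bW_b^2/x^2$. Condition on block $b$
and apply \eqref{eq:esseen} to the remaining summands. This gives
\[
\tP\{-(V-x)^2/2<R\le0\}
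\le\sum_b\frac{C_\epsilon}x\,
\tE\left(\frac{q^2W_b^2}{x^2}+\frac\Delta x\right)
\le\frac{C_\epsilon\Delta}{x^2}.
\]
Thus $p_F(x)\le\bar\Phi(x)(e^{-c\Delta}+C_\epsilon\Delta/x)$, which implies
\eqref{eq:deficit}.
\end{proof}

\subsection{Reduction to nearly normal parents}

For $0<\eta<1/4$, define $s_\eta>1$ and $\osc(\eta)\ge0$ by
\begin{equation}
\Pp(|G|>s_\eta)=\eta,
\qquad \osc(\eta)=\frac{\rho(s_\eta)}{\rho(\eta)}-1.
\label{eq:osc}
\end{equation}

\begin{lemma}[rigidity]\label{lem:rigid}
Fix $M_0\ge1$, and let $x_0$ be large in terms of $M_0$. If $F\in\cL$,
$\Delta\le n^{-1/6}$ and $p_F(x)\ge p_\Phi(x)$, then
$\osc(n^{-M_0})\le n^{-M_0}$.
\end{lemma}

\begin{proof}
Constants $C$ may depend on $M_0$. Put $M=8M_0+4$ and $\omega_1=\log n$, and
define the smooth part of the conditional tail by
\[
P_0(y)=\frac{e^{-x^2/2}}{2\pi}\int_{-\omega_1}^{\omega_1}J_y(\omega)
\frac{d\omega}z.
\]

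\emph{Discarding the oscillating part.} With $\Lambda=n^{M+1}$,
\eqref{eq:smooth} gives
\[
|P(y)-P_0(y)|\le Cx\bar\Phi(x)
\left(\frac{\omega_1}\Lambda+\int_{\omega_1}^\Lambda|J_y|\right).
\]
We use the identity
\begin{equation}
|\cosh(zu)|^2=\cosh^2u-\sin^2(\omega u).
\label{eq:cosh}
\end{equation}
On $\{x/2\le V\le2x\}$, this identity and the substitution
$\omega'=\omega x/V$ bound the last integral by
\[
2\int_{\omega_1/2}^{2\Lambda}
\exp\Bigl\{-c\sum_i\sin^2(\omega'Y_i)\one_{\{|Y_i|\le1\}}\Bigr\}d\omega'.
\]
By independence, the integrand has expectation at most $e^{-c\Psi(\omega')}$.
Lemma~\ref{lem:lattice}, with $K=4\log n$ and $\lambda\ge n^{1/6}$, gives
$\Psi(\omega')\ge c\log^2n$. Hence
\begin{equation}
\E\{|P(y)-P_0(y)|;\ x/2\le V\le2x\}\le Cn^{-M}\bar\Phi(x).
\label{eq:P0}
\end{equation}
For the standard normal parent, $x^2/n\le\theta^2\le2x^2/n$ and
$\Delta\le12x^4/n\le n^{-1/6}$. Thus \eqref{eq:P0} holds for that parent too.

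\emph{Coupling the samples.} Take $X_i=G_i\rho(|G_i|)$, and let $y^0$ be the
vector in \eqref{eq:Delta} formed from the $G_i$. Put $w_i=y_i^2$,
$w_i^0=(y_i^0)^2$ and $A(w)=\sum_iw_i^2$. Arrange the indices so that $|G_i|$
decreases. Then $w_i$, $w_i^0$ and $w_i/w_i^0$ are all nonincreasing. Since $w$
and $w^0$ have the same sum, we obtain the majorization used by
\citet[Section~4]{lenzi2026},
\begin{equation}
\sum_{i\le k}(w_i-w_i^0)\ge0,\qquad 1\le k\le n.
\label{eq:major}
\end{equation}
Summation by parts gives $\sum_iw_i^0(w_i-w_i^0)\ge0$, and so
\begin{equation}
A(w)-A(w^0)\ge\|w-w^0\|^2.
\label{eq:A}
\end{equation}

Let $I=\{i:|Y_i|\le n^{-1/20}\}$, and let $\mathcal E$ be the event
\[
\frac n2\le\sum_iG_i^2\le2n,\qquad \max_iG_i^2\le n^{1/20},\qquad
H\le2x^2,\qquad \sum_{i\in I}Y_i^2\ge\frac{x^2}2.
\]
The first two conditions fail with probability at most $\exp(-n^c)$. By
Bennett's inequality, the third fails with probability at most
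$(e\Delta/x^2)^{x^2}\le n^{-x^2/6}$. The last sum has mean at least
$x^2-\Delta n^{1/10}\ge x^2-1$. Its terms are nonnegative and their second
moments add up to at most $\Delta$, so the last condition fails with
probability at most $\exp\{-(x^2/2-1)^2/(2\Delta)\}$. Thus
$\Pp(\mathcal E^c)\le n^{-M}$.

On $\mathcal E$ the rescaled normal sample has denominator in $[x/2,2x]$, and
$w_i^0\le2n^{-11/20}$ and $A(w^0)\le2n^{-3/20}$. For $|\omega|\le\omega_1$ we
have $J_{y^0}=\exp\{-\omega^2x^2/2+O(|z|^4A(w^0))\}$. Therefore
$P_0(y^0)=\{1+o(1)\}\bar\Phi(x)$ as $n\to\infty$, uniformly on $\mathcal E$.

\emph{Comparing the smooth parts.} Work on $\mathcal E$, and let $\delta$ be a
small absolute constant. If $A(w)>\delta$, then $D(y)\ge c\delta$, and
Lemma~\ref{lem:cond} gives
\begin{equation}
P_0(y^0)-P(y)\ge c\delta\,\bar\Phi(x).
\label{eq:case1}
\end{equation}
If $A(w)\le\delta$, then $D(y)\le\delta$, so \eqref{eq:dich} and the definition
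of $\mathcal E$ give $x/\sqrt2\le V\le2x$. Every point $v$ of the segment from
$w^0$ to $w$ then satisfies
\begin{equation}
A(v)\le\delta,\qquad \max_{i\in I}v_i\le\omega_1^{-2},\qquad
\sum_{i\in I}v_i\ge x^2/8.
\label{eq:segment}
\end{equation}
It is enough to check the endpoints. For $w^0$ the last inequality follows from
that for $w$ by \eqref{eq:major}, since $I$ indexes the smallest coordinates.

Regard $P_0$ as a function of the squared coordinates. If
$\kappa(s)=\sinh(zs)/s$, the addition formulas and an integration by parts give
\begin{gather*}
\left(\frac\partial{\partial(p^2)}-\frac\partial{\partial(q^2)}\right)
\cosh(zp)\cosh(zq)
=-z(p^2-q^2)\frac{\kappa(p+q)-\kappa(p-q)}{(p+q)^2-(p-q)^2},\\
\frac{d\kappa}{d(s^2)}=\frac{z^3}4\int_0^1(1-r^2)\cosh(zsr)\,dr.
\end{gather*}
Consequently
\[
(\partial_j-\partial_k)P_0(v)=-\frac{v_j-v_k}6\,\frac{e^{-x^2/2}}{2\pi}
\int_{-\omega_1}^{\omega_1}z^3\Theta\,e^{-x^2/2-i\omega x^2}
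\prod_{l\ne j,k}\cosh(z\sqrt{v_l})\,d\omega,
\]
where $\Theta$ is an average of $\cosh(zs)$ over $0\le s\le2\delta^{1/4}$. For
$|\omega|\le1$ the integrand is $z^3e^{-\omega^2x^2/2}\{1+O(\sqrt\delta)\}$. For
$1<|\omega|\le\omega_1$ it is $O(|\omega|^3e^{-c\omega^2x^2})$, by
\eqref{eq:cosh} and \eqref{eq:segment}. Hence
\[
(\partial_j-\partial_k)P_0(v)
=-\frac{v_j-v_k}6\,\bar\Phi(x)\{1+O(\sqrt\delta+1/x)\},
\]
with an absolute implied constant. Fix $\delta$ so that the last factor exceeds
$1/2$. Then $\partial_k-\partial_{k+1}$ applied to $P_0+\bar\Phi(x)A/24$ is
nonpositive on the segment. By \eqref{eq:major} and summation by parts, this
function does not increase from $w^0$ to $w$. That is,
\begin{equation}
P_0(y^0)-P_0(y)\ge\bar\Phi(x)\{A(w)-A(w^0)\}/24.
\label{eq:case2}
\end{equation}

\emph{Conclusion.} Combine \eqref{eq:P0}, \eqref{eq:A}, \eqref{eq:case1} and
\eqref{eq:case2}, and use $P(y)\le2\bar\Phi(x)$ on $\mathcal E^c$. Since
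$x^{-4}\|w-w^0\|^2\le2$, we get
\[
0\ge\frac{p_\Phi(x)-p_F(x)}{\bar\Phi(x)}
\ge c\,x^{-4}\,\E\|w-w^0\|^2-Cn^{-M}.
\]
Return to the original indices and put $\eta=n^{-M_0}$. The event
\[
\eta/2<|G_1|\le\eta,\qquad s_\eta<|G_2|\le s_{\eta/2},\qquad
\sum_{i\ge3}G_i^2\le2n
\]
has probability at least $c\eta^2$. It therefore contains a point at which
$\|w-w^0\|\le Cx^2n^{-M/2}/\eta$. At that point $w_i^0\ge x^2\eta^2/(16n)$ for
$i=1,2$, so $w_i/w_i^0=1+O(\eta/n)$. Finally,
\[
\{1+\osc(\eta)\}^2\le\frac{\rho(|G_2|)^2}{\rho(|G_1|)^2}
=\frac{w_2/w_2^0}{w_1/w_1^0}\le1+\frac{C\eta}n.\qedhere
\]
\end{proof}

\subsection{The expansion at the normal parent}

Let $g_k(u_1,\ldots,u_k)$ be the probability of $Z_n>x$ when
$X_i=\varepsilon_iu_i$ for $i\le k$ and the other observations are standard
normal. If $\sigma$ is the law of $|X|$ minus the law of $|G|$, expansion of the
product measure gives the exact identity
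\begin{equation}
p_F(x)-p_\Phi(x)=\sum_{k=1}^n\binom nk\int g_k\,d\sigma^{\otimes k}.
\label{eq:expand}
\end{equation}
The following facts about normal samples are proved in
Appendix~\ref{app:normal}.

\begin{lemma}[fixed observations in a normal sample]\label{lem:g}
\leavevmode
\begin{enumerate}
\item[(a)] For every $k$, $g_k\le e^{-(x^2-k)/2}$.
\item[(b)] For $k\le9$, all partial derivatives of $g_k$ of order at most $2k$
are bounded by $n^C\bar\Phi(x)$.
\item[(c)] There is a $u_0\in(1,2)$ such that $g_1$ increases on $(0,u_0)$ and
decreases on $(u_0,\infty)$. Moreover,
\[
g_1'(u)\ge n^{-C}\bar\Phi(x)\,u\quad(0<u\le1),\qquad
-g_1'(u)\ge n^{-C}\bar\Phi(x)\,e^{-u^2/10}\quad(u\ge2).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[strict local maximum]\label{lem:localmax}
There is an absolute constant $M_0$ such that $p_F(x)<p_\Phi(x)$ for every
nonnormal $F\in\cL$ with $\osc(n^{-M_0})\le n^{-M_0}$.
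\end{lemma}

\begin{proof}
Rescale $F$ so that $\rho(u_0)=1$. Recall that $a(s)=s\rho(s)$, and put
\[
r(u,v)=\min(1,|u-v|,|u^2-v^2|),\qquad \tau=\E\,r(a(|G|),|G|)>0.
\]
We first relate $\tau$ to the total variation norm $\|\sigma\|$. Suppose that
$\eta$ is small and $\osc(\eta)=O(\eta)$. Then $\rho=1+O(\eta)$ on
$[\eta,s_\eta]$, and $|G|$ leaves this interval with probability $O(\eta)$. For
$a(\eta)<u<a(s_\eta)$ we have $s(u)/u=1+O(\eta)$ and
$s(u)^2\le2\log(1/\eta)$, so \eqref{eq:fbound} gives
$f(u)\le2\phi(u)\{1+C\eta\log(1/\eta)\}$. Hence
\begin{equation}
\tau\le C\eta,\qquad
\|\sigma\|=2\int_0^\infty(f-2\phi)_+\le C\eta\log(1/\eta).
\label{eq:tv}
\end{equation}
In particular, the hypothesis gives $\tau\le Cn^{-M_0}$. Conversely, the
monotonicity of $\rho$ gives, for every small $\eta$,
\[
\tau\ge c\eta^3\{1-\rho(\eta)\},\qquad
\tau\ge\eta\min\{1,\rho(s_\eta)-1\}.
\]
Thus $\osc(\eta)=O(\eta)$ for $\eta=\tau^{1/4}$, and \eqref{eq:tv} yields
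$\|\sigma\|\le C\tau^{1/5}$.

If an even function and its first two derivatives are bounded by one, its values
at $u,v\ge0$ differ by at most $2r(u,v)$. Apply this in each variable of $g_k$.
By Lemma~\ref{lem:g}(b), the terms of \eqref{eq:expand} with $2\le k\le9$
contribute at most $n^C\bar\Phi(x)\tau^2$. By Lemma~\ref{lem:g}(a), if
$M_0\ge6$ the terms with $k\ge10$ contribute at most
\[
e^{-x^2/2}\sum_{k\ge10}(2n\|\sigma\|)^k\le n^C\bar\Phi(x)\tau^2.
\]

It remains to estimate the first variation. The map $a$ moves every point away
from $u_0$, so $g_1(s)-g_1(a(s))\ge0$ for all $s$. Put
$b(s)=\min\{1,a(s)-s\}$ for $s\ge u_0$. Lemma~\ref{lem:g}(c) gives
\[
-\int g_1\,d\sigma\ge n^{-C}\bar\Phi(x)(L_-+L_+),
\]
where
\[
L_-=\E[G^2\{1-\rho(|G|)^2\};\,|G|\le1],\qquad
L_+=\E\{b(|G|)e^{-G^2/8};\,|G|\ge2\}.
\]
Since $1-\rho^2$ is nonincreasing, the part of $\tau$ from $|G|\le u_0$ is at
most $CL_-$. Since $b$ is nondecreasing, the other part is at most
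\[
C\,\E\{b(|G|);\,|G|\ge2\}\le CL_+^{2/3}(\E e^{G^2/4})^{1/3},
\]
by H\"older's inequality. Thus $L_-+L_+\ge c\tau^{3/2}$, and
\[
p_F(x)-p_\Phi(x)\le\bar\Phi(x)(-n^{-C}\tau^{3/2}+n^C\tau^2).
\]
The exponent $C$ is absolute and $0<\tau\le Cn^{-M_0}$. The right side is
therefore negative when $M_0$ is a sufficiently large absolute constant.
\end{proof}

\subsection{Proof of the tail comparison}

By Lemma~\ref{lem:density} we may assume $K\le4\log n$. Take $M_0$ from
Lemma~\ref{lem:localmax}, and then take $x_0$ large. Suppose that
$p_F(x)\ge p_\Phi(x)$. Lemma~\ref{lem:deficit} and \eqref{eq:normal} give
$\min(\Delta,1)\le Cx^4/n\le Cn^{-1/5}$, so $\Delta\le n^{-1/6}$.
Lemma~\ref{lem:rigid} gives $\osc(n^{-M_0})\le n^{-M_0}$. Then
Lemma~\ref{lem:localmax} gives $p_F(x)<p_\Phi(x)$, a contradiction.
\qed

\section{Reversal below the boundary}\label{sec:below}

Let $t_{n,\alpha}$ be the usual two-sided Student critical value at level
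$\alpha$.

\begin{theorem}[reversal]\label{thm:below}
Fix $\epsilon>0$ and $x_*>0$. For all sufficiently large $n$ and every $x>0$
with
\[
x_*^2\le x^2\le\left(\frac2{\pi^2}-\epsilon\right)\log\log n,
\]
there is an $F\in\cL$, with a positive $C^\infty$ density and finite moments of
all orders, such that $p_F(x)>p_\Phi(x)$.
\end{theorem}

\begin{corollary}[fixed parent]\label{cor:fixed}
There is a law $F\in\cL$, independent of $n$ and $\alpha$, such that
\begin{equation}
\limsup_{n\to\infty}\Pp_F\{|T_n|>t_{n,\alpha}\}>\alpha
\qquad\text{for every }0<\alpha<1.
\label{eq:fixed}
\end{equation}
\end{corollary}

\subsection{The expansion for a Poisson sample}

For $\ell,s>0$, let $N$ be Poisson with mean $\ell^2$, and let the $B_j$ have
the law of $|G|/s$ given $|G|>s$. Take these variables and the signs to be
independent, and put
\begin{equation}
\Pi_{\ell,s}(x)=\Pp\Bigl\{\sum_{j\le N}\varepsilon_jB_j
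>x\Bigl(\sum_{j\le N}B_j^2\Bigr)^{1/2}\Bigr\}.
\label{eq:Pi}
\end{equation}
We use the parameters
\begin{equation}
2\log n\le\ell\le2\log n+\log\log n,\qquad \Pp(|G|>s)=\ell^2/n,
\label{eq:param}
\end{equation}
for which $s^2=\ell+O(\log\ell)$. Then $B=1+Q/s^2$, where $Q$ has density
proportional to $\exp\{-q-q^2/(2s^2)\}$ on $(0,\infty)$. This density is at most
$Ce^{-q}$ and is bounded below on $[0,1]$. Also $\E Q=1+O(1/\ell)$ and
$\E Q^2=2+O(1/\ell)$. In this section constants may depend on $x_*$, and $\tO$
denotes a bound up to a factor $C(\log\ell)^C$.

\begin{lemma}[damped sawtooth]\label{lem:saw}
Assume \eqref{eq:param} and $x_*\le x\le(\log\log n)^{1/2}$, and put
$\vartheta=x\ell(\E B^2)^{1/2}-x$. Uniformly as $n\to\infty$,
\begin{equation}
\Pi_{\ell,s}(x)\ge\bar\Phi(x)-\frac{\phi(x)}\ell
\left\{\sum_{k\ge1}\frac{\sin(2\pi k\vartheta)}{\pi k}
e^{-\pi^2k^2(2+x^2/2)}+\tO(\ell^{-1})\right\}.
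\label{eq:saw}
\end{equation}
\end{lemma}

\begin{proof}
Define $b>0$ by $\ell^2b^2\E B^2=x^2$, and put $Y_j=b\varepsilon_jB_j$ and
$\xi_j=Y_j-Y_j^2/2$. By the arithmetic--geometric mean inequality, the event in
\eqref{eq:Pi} contains $\{\sum_{j\le N}\xi_j>x^2/2\}$. The latter has
probability $e^{-x^2/2}\int h\,d\mu$, where $\mu$ is the law of
$\sum\xi_j-x^2/2$ weighted by $\exp\sum\xi_j$. Its Fourier transform is
\[
J(\omega)=\exp\{-i\omega x^2/2+\ell^2(\psi(\omega)-1)\},\qquad
\psi(\omega)=\E\{\cosh(zbB)e^{-zb^2B^2/2}\}.
\]

Put $\Lambda=1/(2b^2)$, let $|\omega|\le\Lambda$, and write $\|\cdot\|$ for the
distance to $2\pi\mathbb Z$. On $\{Q\le1\}$ we have $e^\xi\ge c$ and
$\cos(\omega b^2B^2/2)>0$. Since $\psi(0)\le1$,
\begin{align*}
1-\operatorname{Re}\psi(\omega)
&\ge c\,\E\{1-\cos(\omega bB)\cos(\omega b^2B^2/2);\,Q\le1\}\\
&\ge c\int_0^1\|\omega b+\omega bq/s^2\|^2\,dq
\ge c\{\|\omega b\|^2+(\omega b/s^2)^2\}.
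\end{align*}
The last step holds because $\omega b/s^2$ is bounded. Writing
$\omega=2\pi k/b+v$ with $k\in\mathbb Z$ and $|bv|\le\pi$, we obtain
$|J(\omega)|\le e^{-c(k^2+v^2)}$. The error in \eqref{eq:smooth} is therefore
$\tO(\ell^{-2})$. With the same error, the Fourier integral may be restricted
to the windows $|k|\le\log\ell$, $|v|\le\log^2\ell$.

For $k=0$ we have $\psi-1=(z^2-z)b^2\E B^2/2+\tO(\ell^{-4})$, and so
$J=e^{-x^2v^2/2}+\tO(\ell^{-2})$. By \eqref{eq:gauss}, this window contributes
$e^{x^2/2}\bar\Phi(x)+\tO(\ell^{-2})$ to $\int h\,d\mu$.

For $k\ne0$, periodicity gives $\cosh(zbB)=\cosh\zeta$, where
$\zeta=(1+iv)bB+2\pi ikQ/s^2$. The event $Q>\log^2\ell$ is negligible, and
Taylor expansion on its complement gives
\[
\psi-1=\E\left\{\frac{\zeta^2}2-\frac{(1+iv)b^2B^2}2-\pi ikbB^2
-\frac{\pi^2k^2b^2B^4}2\right\}+\tO(\ell^{-3}).
\]
Here $\ell^2b\,\E B^2=x^2/b$ exactly, $\ell^2b^2\E B^4=x^2+\tO(\ell^{-1})$, and
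\[
\ell^2\E\zeta^2/2=(1+iv)^2x^2/2+2\pi ik(1+iv)x-4\pi^2k^2+\tO(\ell^{-1}).
\]
Since $\vartheta=x^2/b-x$, collecting terms yields
\[
J(\omega)=\exp\left\{-\frac{(xv+2\pi k)^2}2
-\pi^2k^2\Bigl(2+\frac{x^2}2\Bigr)-2\pi ik\vartheta\right\}+\tO(\ell^{-1}).
\]
Also $1/z=x/(2\pi ik\ell)+\tO(\ell^{-2})$. After integration in $v$, the $k$th
window contributes
\[
\frac1{\sqrt{2\pi}\,\ell}\,\frac{e^{-2\pi ik\vartheta}}{2\pi ik}\,
e^{-\pi^2k^2(2+x^2/2)}+\tO(\ell^{-2}).
\]
Pairing $k$ with $-k$ and multiplying by $e^{-x^2/2}$ proves \eqref{eq:saw}.
\end{proof}

\subsection{Proof of the reversal}

The phase $\vartheta=x\ell+O(x)$ is continuous in $\ell$. For large $n$ we may
therefore choose $\ell$ in \eqref{eq:param} so that
$\vartheta\equiv3/4\pmod1$. The first term of the series in \eqref{eq:saw} is
then $-\pi^{-1}e^{-\pi^2(2+x^2/2)}$, and the other terms together have less than
half its modulus. By hypothesis,
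$e^{-\pi^2x^2/2}\ge(\log n)^{-1+\epsilon\pi^2/2}$, which dominates
$\tO(\ell^{-1})$. Hence
\begin{equation}
\Pi_{\ell,s}(x)-\bar\Phi(x)\ge\frac{c\,\phi(x)}\ell\,e^{-\pi^2x^2/2}
\ge\ell^{-3}.
\label{eq:excess}
\end{equation}

Choose positive nondecreasing $C^\infty$ functions $\rho_j$, constant near zero
and near infinity, which converge to $\one_{(s,\infty)}$ at every point other
than $s$. The corresponding laws $F_j\in\cL$ have positive $C^\infty$ densities
and normal tails. The limiting sample has a binomial number of nonzero terms,
each distributed as $s\varepsilon B$. The probabilities of events under this
binomial law and under the law of $N$ differ by at most $\ell^4/n$. As the cone
in \eqref{eq:Pi} is open, Fatou's lemma gives
\[
\liminf_{j\to\infty}p_{F_j}(x)\ge\Pi_{\ell,s}(x)-\ell^4/n.
\]
By \eqref{eq:normal}, $p_\Phi(x)\le\bar\Phi(x)+C/n$. Together with
\eqref{eq:excess}, this proves the theorem.
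\qed

\subsection{One parent for all levels}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
By \eqref{eq:excess}, each $x>0$ satisfies $\Pi_{\ell,s}(x)>\bar\Phi(x)$ for
some pair $(\ell,s)$. For a given pair the set of such $x$ is open, since
$\Pi_{\ell,s}$ is lower semicontinuous. Countably many pairs therefore suffice
for all $x>0$. List them as $(\ell_j,s_j)$, repeating each infinitely often.

Define $r_j$ by $\Pp(|G|>r_j)=\ell_j^2/n_j$, where the integers $n_j$ increase
so fast that $r_j>s_j$, $r_j\uparrow\infty$ and $n_j\Pp(|G|>r_{j+1})\to0$. For
$u\ge r_j$, define $a_j(u)<u$ by
\[
\frac{\bar\Phi(a_j(u))}{\bar\Phi(s_j)}=\frac{\bar\Phi(u)}{\bar\Phi(r_j)}.
\]
The normal hazard rate is increasing, so $a_j'\ge1$ and $a_j(u)/u$ is
increasing. Put $a(u)=u$ on $(0,r_1]$ and $a=C_ja_j$ on $(r_j,r_{j+1}]$,
choosing $C_j$ recursively so that $C_js_j\ge jn_ja(r_j)$. Then
$\rho(u)=a(u)/u$ is nondecreasing and defines a law $F\in\cL$.

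Divide a sample of size $n_j$ by $C_js_j$. The observations with $|G_i|\le r_j$
have absolute values adding up to at most $1/j$. Outside an event of probability
tending to zero, the others coincide with a binomial number, of mean
$\ell_j^2$, of independent copies of $\varepsilon B$ with parameter $s_j$. Along
the indices carrying a fixed pair $(\ell,s)$, the numerator and denominator of
$Z_{n_j}$ thus converge jointly in law to the sum and the square root in
\eqref{eq:Pi}. The cone parameter of $t_{n,\alpha}$ tends to
$x=\Phi^{-1}(1-\alpha/2)$. By the portmanteau theorem, the left side of
\eqref{eq:fixed} is at least $2\Pi_{\ell,s}(x)$. For a suitable pair this
exceeds $2\bar\Phi(x)=\alpha$.
\end{proof}

\appendix

\section{The smoothing inequality}\label{app:smoothing}

Esseen's concentration inequality \citep[Chapter~1]{petrov1995} states that
$\mu(I)\le C\Lambda^{-1}\int_{-\Lambda}^\Lambda|J|$ when $|I|=1/\Lambda$.
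Covering a general interval gives \eqref{eq:esseen}.

For \eqref{eq:smooth}, take a real even Schwartz function $\zeta$ whose Fourier
transform $\hat\zeta$ has values in $[0,1]$, equals one on $[-1/2,1/2]$, and
vanishes outside $[-1,1]$. Put $h_\Lambda(u)=\int h(u-v/\Lambda)\zeta(v)\,dv$.
Then
\[
|h_\Lambda(u)-h(u)|\le\frac C{1+\Lambda^2u^2}.
\]
This is clear when $\Lambda|u|\le1$. Otherwise the range $|v|>\Lambda|u|/2$
contributes $O\{(\Lambda u)^{-2}\}$. The remaining range contributes nothing
when $u<0$, and $O(\Lambda^{-2}e^{-u/2})$ when $u>0$, by Taylor's formula and
the evenness of $\zeta$. Summing \eqref{eq:esseen} over intervals of length
$1/\Lambda$ bounds $\int|h_\Lambda-h|\,d\mu$ by the right side of
\eqref{eq:smooth}. Finally,
\[
\int h_\Lambda\,d\mu=\frac1{2\pi}\int_{-\Lambda}^\Lambda
J(\omega)\hat\zeta(\omega/\Lambda)\frac{d\omega}z.
\]
Removing the factor $\hat\zeta$ costs an error of the same size, since
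$|z|\ge\Lambda/2$ wherever that factor differs from one.

\section{Calculations for the normal parent}\label{app:normal}

We prove Lemma~\ref{lem:g}. Part (a) is trivial when $k\ge x^2$. Otherwise put
$m=n-k$, and let $V$ have the $\chi_m$ distribution. Independence of the normal
statistic $Z_m$ from its denominator gives
\begin{equation}
g_k(u)=\E\gamma_k(u/V),\qquad
\gamma_k(b)=\Pp\Bigl\{Z_m>x\sqrt{1+\|b\|^2}-\sum_{i\le k}\varepsilon_ib_i\Bigr\}.
\label{eq:gamma}
\end{equation}
By the Cauchy--Schwarz inequality the threshold is at least $\sqrt{x^2-k}$.
Hoeffding's inequality, conditionally on the magnitudes, proves (a).

Let $k\le9$. The derivatives of the threshold in $b$, of orders $1$ to $18$, are
$O(x)$. By \eqref{eq:phim}, at any $v\ge\sqrt{x^2-k}$ the tail of $Z_m$ and its
first $18$ derivatives are bounded by
$n^C(1-v^2/m)_+^{m/2-20}\le n^{C'}\bar\Phi(x)$. Thus (b) holds for $\gamma_k$.
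It holds for $g_k$ because $\E V^{-j}\le1$ for $0\le j\le18$.

For (c), let $m=n-1$ and $\gamma=\gamma_1$. For $b>0$ put
\[
v_\pm=x\sqrt{1+b^2}\pm b,\qquad \beta=\frac{xb}{\sqrt{1+b^2}},\qquad
q=m-x^2-\frac{n\beta^2}{x^2}.
\]
Then $2\gamma'(b)=(1-\beta)\phi_m(v_-)-(1+\beta)\phi_m(v_+)$, so that
$-2\gamma'(b)\ge\phi_m(v_+)$ when $\beta\ge1$. When $\beta<1$ we have
$q\ge n/2$, and the identity $m-v_\pm^2=(1+b^2)(q\mp2\beta)$ gives
\begin{equation}
2\gamma'(b)=(1+\beta)\phi_m(v_+)(e^{2\psi}-1),\qquad
\psi=\frac{m-3}2\artanh\frac{2\beta}q-\artanh\beta.
\label{eq:psi}
\end{equation}
As a function of $\beta^2$, the ratio $\psi/\beta$ starts at $(x^2-3)/(m-x^2)$
and has derivative
\[
-\left(\frac13+\frac{2\beta^2}5+\frac{3\beta^4}7+\cdots\right)+O(x^{-2})
\le-\frac14.
\]
It has one zero, at $\beta^2=\{3+o(1)\}x^2/n$ as $x\to\infty$. Hence $\gamma'$
changes sign once, from positive to negative, at a point $b_0$ with
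$1.6<b_0\sqrt n<1.9$.

For $b\le3$ we have $v_+=O(x)$ and $v_+^2\le x^2+2x^2b^2+C$, so
$\phi_m(v_+)\ge c\,\bar\Phi(x)e^{-x^2b^2}$. The preceding formulas now give
\begin{equation}
\begin{aligned}
\gamma'(b)&\ge cn^{-1}\bar\Phi(x)\,b,&&0<b\le1.5/\sqrt n,\\
-\gamma'(b)&\ge cn^{-3/2}\bar\Phi(x)e^{-x^2b^2},\qquad&&1.95/\sqrt n\le b\le3.
\end{aligned}
\label{eq:gprime}
\end{equation}
Also $|\gamma'(b)|\le n^C\bar\Phi(x)\min(b,1)$, by the derivative bounds and
evenness.

The unimodality of $g_1$ follows by the usual variation-diminishing argument. A
change of variable in $g_1'(u)=\E\{\gamma'(u/V)/V\}$ shows that
$u^{1-m}e^{u^2/(2b_0^2)}g_1'(u)$ is a positive constant times
\[
\int_0^\infty\gamma'(b)\,b^{-m}\exp\{-u^2(b^{-2}-b_0^{-2})/2\}\,db.
\]
This integral is strictly decreasing in $u$, so $g_1'$ changes sign at most
once.

Let $0<u\le1$. The event $\sqrt n\le V\le\sqrt n+1$ has probability at least
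$c$, and by \eqref{eq:gprime} it contributes at least $cn^{-2}\bar\Phi(x)u$ to
$g_1'(u)$. Negative contributions require $V<\sqrt n/1.6$. Their total modulus
is at most
\[
n^C\bar\Phi(x)u\,\E(V^{-2};\,V<\sqrt n/1.6)\le n^Ce^{-cn}\bar\Phi(x)u.
\]
This proves the first inequality in (c).

Let $u\ge2$, and put $v=\max(\sqrt n,u/3)$. The event $v\le V\le v+1$ has
probability at least $ce^{-u^2/16}$. This is clear when $v=\sqrt n$. Otherwise it
holds because the $\chi_m$ density at any $r\ge\sqrt n$ is at least
$e^{-r^2/2}$. On this event $b=u/V$ lies in $[1.95/\sqrt n,3]$, and
$x^2b^2\le u^2/100$. By \eqref{eq:gprime}, its contribution to $-g_1'(u)$ is at
least $n^{-C}\bar\Phi(x)e^{-u^2/10}$. Contributions of the opposite sign require
$V>u\sqrt n/1.9$, and their total modulus is at most
$n^C\bar\Phi(x)e^{-cnu^2}$. This proves the second inequality in (c). The two
inequalities place the sign change in $(1,2)$.

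\end{document}
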